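# TWO FIXED RECOMMENDATIONS CAN MAKE POLARIZATION HARD TO PREDICT IN GEOMETRIC OPINION DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study geometric opinion dynamics on weighted symmetric networks when a recommendation step alternates with the social step. Without recommendations, the alignment energy is monotone and every accumulation point is a fixed point. We show that this guarantee is lost when everyone sees the same two fixed recommendations in equal shares, provided their inner product is nonzero and sufficiently small. For every such pair, in every dimension $d\ge2$, every smooth vector field on a torus is reproduced by some network, for all time and with arbitrarily small error in the velocity, on an open set of initial opinions. This gives chaotic networks, and networks on which random initial opinions fail to converge with high probability. For every such rational pair, deciding whether long-run polarization is at most $2/3$ or at least $0.99$ is PSPACE-complete, even when the answer is promised to survive inverse-polynomial noise at every step. The same problem takes polynomial time if recommendations and peers act in a single update.

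## 1 INTRODUCTION

Geometric opinion dynamics represents beliefs as unit vectors that move toward aligned signals and away from opposed ones (Hązła et al., 2019). Anonymous (2026) places this rule on a symmetric social network, and proves that an alignment energy increases and that trajectories accumulate only at fixed points. To reduce polarization, that work inserts a recommendation step before each social step. It keeps the two channels separate by design, proves that one round is smooth in the exposure, and motivates zeroth-order optimization partly by multi-step dynamics.

The long-run behavior of the two-step model is not addressed there. Each channel alone increases an energy, and every edge is reciprocal. This suggests a question: do opinions still settle when the recommendations are fixed, and can their eventual polarization be predicted?

Our first contribution is a construction showing that they need not settle (Section 3). We use two fixed recommendations with a small nonzero inner product, and uniform exposure. Under this intervention, a suitable symmetric network approximately follows any prescribed smooth vector field on a torus forever (Theorem 3.1). The reason is that alternating the two steps makes some symmetric edges transmit small changes in one direction only.

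Our second contribution is a lower bound for prediction (Section 4). Under the same intervention, with rational recommendations, distinguishing long-run polarization at most $2/3$ from at least $0.99$ is PSPACE-complete, even on instances that tolerate inverse-polynomial noise (Theorem 4.1). If the two channels are merged, such instances take polynomial time. Separating the channels is therefore what causes the hardness. All our networks are weighted worst-case constructions, and they are very large.

### 1.1 Related Work

Polarization in geometric models has been proved under common external signals (Hązła et al., 2019; Gaitonde et al., 2021) and random pairwise exchanges (Alidou et al., 2024). Dean & Morgenstern (2022) study recommendations to individual users, and Grünter et al. (2026) study equilibria of another nonlinear model under constant broadcasts. Sidorenko & Thunberg (2026) find attracting rotations for consensus on spheres, using directed graphs. Stable twisted states on cycles, one of our components, are well known (Wiley et al., 2006; Markdahl, 2021) and appear in Anonymous (2026).

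A second line of work concerns complexity. Influence systems can be chaotic and can compute (Chazelle, 2012), and convergence of majority diffusion on directed graphs is PSPACE-complete (Chistikov et al., 2020). Closest in spirit, updating different nodes at different times makes some symmetric finite-state networks hard to predict, or universal (Goles et al., 2016; Ríos-Wilson & Theyssier, 2021). Here all agents update simultaneously, by the same smooth rule and with the same exposure. We borrow the convexity argument of Journée et al. (2010), the density argument of Leshno et al. (1993), and the clocked registers of Branicky (1995). Realizing vector fields through hidden units is familiar from recurrent networks (Funahashi & Nakamura, 1993), where directed connections are available from the start.

## 2 GEOMETRIC OPINION DYNAMICS WITH RECOMMENDATIONS

### 2.1 Formulation

A *network* is a symmetric, nonnegative, row-stochastic matrix $W\in\mathbb R^{N\times N}$, with self-weights allowed. A state is $O=(o_1,\dots,o_N)\in(\mathbb S^{d-1})^N$. Given unit recommendations $r_1,\dots,r_M$ and a row-stochastic exposure matrix $A$, the social and recommendation steps are

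$$S(O)_i=\mathcal N\Big(o_i+\sum_jw_{ij}\langle o_i,o_j\rangle o_j\Big),\qquad G(O)_i=\mathcal N\Big(o_i+\sum_ka_{ik}\langle o_i,r_k\rangle r_k\Big),\tag{1}$$

where $\mathcal N(x)=x/\|x\|$. The two-step dynamics of Anonymous (2026) is $F=S\circ G$. As in that work, polarization is measured by $\phi(O)/N\in[0,1]$, where

$$\phi(O)=\sum_{i,j}w_{ij}\langle o_i,o_j\rangle^2 .$$

Write $\operatorname{dist}(O,O')=\max_i\|o_i-o_i'\|$. A *$\nu$-trajectory* of $F$ is a sequence of states with $\operatorname{dist}(O^{(t+1)},F(O^{(t)}))\le\nu$ for all $t$, and likewise for other maps.

**Assumption U.** *We have $d\ge2$, $M=2$, all $a_{ik}=1/2$, and $0<h:=|\langle r_1,r_2\rangle|<h_0$.*

Here $h_0\le1/10$ is a positive absolute constant, chosen small enough for the proofs. We put $\kappa=h/3$. The condition $h>0$ cannot be dropped, since $d=2$ and $h=0$ give $F=S$.

### 2.2 Energy Ascent for a Merged Channel

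For comparison, let $F_{\rm m}$ add both sums in Equation (1) to $o_i$ and normalize once.

**Proposition 2.1 (Merged channel).** *For every network, all recommendations and every nonnegative $A$, the function $\Psi(O)=\frac12\phi(O)+\sum_{i,k}a_{ik}\langle o_i,r_k\rangle^2$ satisfies*

$$\Psi(F_{\rm m}(O))-\Psi(O)\ge\|F_{\rm m}(O)-O\|_F^2.$$

*Hence every accumulation point is a fixed point. The case $A=0$ is the social step $S$.*

*Proof Sketch.* Up to a constant, $\Psi$ is convex in the matrices $o_io_i^\top$, and the update is a power iteration on its gradient. See Appendix B. □

### 2.3 Angular Form of the Two-Step Dynamics

Replacing $r_2$ by $-r_2$ does not change $G$, so assume $\langle r_1,r_2\rangle=h$. Identify their span with $\mathbb C$, with the real axis along $r_1+r_2$. Since $G$ is a diffeomorphism, we can describe a state near this plane by *angles* $\theta_i$ and vectors $v_i\in\mathbb R^{d-2}$, where

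$$G(O)_i=\big(\sqrt{1-\|v_i\|^2}\,e^{\mathrm i\theta_i/2},\ v_i\big).$$

Put $z_i=e^{\mathrm i\theta_i}$ and $\zeta_i=z_i-\kappa$. For complex $a,b$, write $a\times b=\operatorname{Im}(\bar ab)$ and $\langle a,b\rangle=\operatorname{Re}(\bar ab)$. Superscripts $1,2$ on $\zeta$ denote real and imaginary parts, and a superscript $+$ denotes the value after one application of $F$.

**Lemma 2.1 (Angular form).** *Under Assumption U, on every network, the planar states $v=0$ are invariant and evolve by*

$$\theta_i^+=\theta_i+2\arctan\frac{f_i}{H_i},\qquad f_i=\zeta_i\times\Big(4\kappa+\sum_{j\ne i}w_{ij}\zeta_j\Big),\tag{2}$$

*where $H_i=3+\operatorname{Re}(Z_i\bar z_i+3\kappa z_i+\kappa Z_i)\ge2-4\kappa$ and $Z_i=\sum_jw_{ij}z_j$. Near the plane, $\theta^+$ changes by $O(\|v\|^2)$, and $v^+=B(\theta)v+O(\|v\|^2)$ with $\|B(\theta)\|\le0.9$. Here $\|v\|=\max_i\|v_i\|$, and the remainders are smooth with bounds independent of the network.*

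*Proof Sketch.* In complex notation, each step has the form $o\mapsto\mathcal N(3o+c\,\bar o)$. We compose the two. See Appendix B. □

We call $f_i$ the *force* on agent $i$. For $j\neq i$,

$$\partial f_i/\partial\theta_j=w_{ij}\langle\zeta_i,z_j\rangle .$$

If $z_p=1$ and $z_q=\mathrm i$, then $\langle\zeta_p,z_q\rangle=0$ but $\langle\zeta_q,z_p\rangle=-\kappa$. To first order, $q$ responds to $p$ while $p$ ignores $q$.

## 3 UNIVERSALITY UNDER UNIFORM EXPOSURE

To use this asymmetry, we must hold agents at chosen angles without personalizing their exposure. The *ring with parameter $w\in(0,1)$* has five agents $-2,\dots,2$. Consecutive agents are joined with weight $1/2$, agents $2$ and $-2$ are joined with weight $w/2$, and the remainder is self-weight.

**Lemma 3.1 (Anchors).** *Under Assumption U, the ring with $w=27/28$ has a planar fixed point at which the Jacobian of Equation (2) has spectral radius less than one. Let $\zeta_\pm$ be the values of $\zeta_{\pm2}$ there. Every $b\in\mathbb C$ with $|b|\le2\kappa$ can be written as*

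$$b=4\kappa+t_+(b)\zeta_++t_-(b)\zeta_-,$$

*where $t_\pm$ are affine in $b$ and $0<t_\pm(b)\le1/8$.*

*Proof Sketch.* We continue a twisted state from $\kappa=0$. The recommendations make its rotational mode stable. See Appendix C. □

Nonlinear functions will be computed by agents at equilibrium. Let $\sigma(s)=\sigma^1(s)+\mathrm i\sigma^2(s)$ be the point of the circle $|\zeta+\kappa|=1$ that is a positive multiple of $1+\mathrm is$. Write $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$.

**Lemma 3.2 (Density).** *For each $\alpha\in\{1,2\}$, the functions $\sigma^\alpha(P/Q)$ span a dense subspace of $C^1(\mathbb T^n)$, where*

$$P=P_0+\sum_{j=1}^nP_j\zeta_j^1,\qquad Q=Q_0+\sum_{j=1}^nQ_j\zeta_j^2,\qquad Q_0>\sum_{j=1}^n|Q_j|.$$

*Proof Sketch.* Derivatives with respect to the real coefficients generate all trigonometric polynomials. See Appendix D. □

**Theorem 3.1 (Universality).** *Suppose Assumption U holds. Let $X$ be a smooth vector field on $\mathbb T^n$, and let $\eta>0$. There are a connected network, numbers $\tau\in(0,\eta)$ and $\nu_0>0$, and an open set of states $\Omega$ on which $\vartheta=(\theta_1,\dots,\theta_n)$ takes every value in $\mathbb T^n$, such that the following hold.*

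*(a) Every $\nu_0$-trajectory starting in $\Omega$ stays in $\Omega$ and satisfies, for all $t$,*

$$\|\vartheta^{(t+1)}-\vartheta^{(t)}-\tau X(\vartheta^{(t)})\|_\infty\le\eta\tau .$$

*(b) For every $O\in\Omega$ and $\xi\in\mathbb R^n$, there is a tangent vector $\mathbf u$ at $O$ such that $\xi^{(t)}=D(\vartheta\circ F^t)(O)\mathbf u$ satisfies $\xi^{(0)}=\xi$ and, along the exact trajectory,*

$$\|\xi^{(t+1)}-\xi^{(t)}-\tau DX(\vartheta^{(t)})\xi^{(t)}\|_\infty\le\eta\tau\|\xi^{(t)}\|_\infty .$$

*Proof Sketch.* Anchors hold pairs of relay agents at angles where their edge acts in one direction. Each pair amplifies its input and forms a directed link of either sign. These links connect the $n$ visible agents to hidden agents that evaluate the functions of Lemma 3.2. All other agents relax much faster than the visible ones move. See Appendix E. □

A small change in $W$, $A$ or the recommendations perturbs each step only slightly, so part (a) persists under such changes.

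**Corollary 3.1 (Non-convergence from random opinions).** *Under Assumption U, there are $c=c(d,h)>0$ and connected networks of arbitrarily large size $N$ with the following property. For independent uniform initial opinions, with probability at least $1-e^{-cN}$, we have $\operatorname{dist}(O^{(t+1)},O^{(t)})\ge c$ for all $t$. On this event, no accumulation point is a fixed point.*

**Corollary 3.2 (Chaos).** *Under Assumption U, there are a connected network, a nonempty open set of states, and $\lambda>0$ such that $\liminf_{T\to\infty}T^{-1}\log\|DF^T(O)\|\ge\lambda$ for every $O$ in that set.*

Both corollaries are proved in Appendix F.

## 4 PREDICTING LONG-RUN POLARIZATION

**Definition 4.1.** *The problem* PREDICT *takes a connected rational network, a rational initial state, and a tolerance $\nu$, where $1/\nu$ is an integer written in unary. It is promised that one of the following holds, and the task is to decide which:*

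- *every $\nu$-trajectory from that state has $\limsup_t\phi(O^{(t)})/N\le2/3$;*
- *every $\nu$-trajectory from that state has $\liminf_t\phi(O^{(t)})/N\ge0.99$.*

The tolerance prevents a reduction from hiding information in exponentially small weights or coordinates.

The visible agents of Theorem 3.1 are a tiny part of the population. To change $\phi/N$ substantially, we let one of them control many rings that are close to collapse. The *contribution* of a set $I$ of agents is $\sum_{i\in I}\sum_jw_{ij}\langle o_i,o_j\rangle^2$.

**Lemma 4.1 (Triggers).** *Under Assumption U, there are a ring parameter $w_\kappa$ and a planar ring state $\theta^\kappa$ such that the following holds for all sufficiently small $\delta>0$. Move weight $\delta$ from the self-weight of agent $2$ to an edge with an outside agent, whose angle at time $t$ is $\psi_t$. Run Equation (2) on the ring from $\theta^\kappa$, allowing errors of at most $\delta^2$ initially and at each step.*

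*(a) If $|\psi_t-\pi|\le1/4$ for all $t$, the ring's contribution is always at most $3.32$.*

*(b) If $|\psi_t-\pi/2|\le1/4$ for all large $t$, its contribution is eventually at least $5-O(\delta)$.*

*Proof Sketch.* We place the twisted state at a saddle-node bifurcation. The outside agent pushes it to the stable side in (a) and past the bifurcation in (b). See Appendix G. □

**Theorem 4.1 (Complexity of prediction).** *Fix $d$ and rational recommendations satisfying Assumption U. Then* PREDICT *is PSPACE-complete for the two-step dynamics $F$. It is solvable in polynomial time for $F_{\rm m}$ and for $S$.*

*Proof Sketch.* Theorem 3.1 simulates a space-bounded machine with polynomially many agents, and its acceptance bit controls many triggers. For $F_{\rm m}$ and $S$, Proposition 2.1 quickly yields a state that the permitted noise can hold still. See Appendix H. □

**Implications for optimization.** The one-round results of Anonymous (2026) are unaffected, but there are limits to their extension. By Corollary 3.2, the sensitivity of a rollout to its estimated initial state has no general bound that is subexponential in the horizon. By Theorem 4.1, evaluating long-run polarization within $0.16$ is PSPACE-hard, already at uniform exposure.

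## 5 CONCLUSION AND FUTURE WORK

Fixed-point accumulation extends to all fixed recommendations when they share an update with the peers. With a separate step, it fails for every pair satisfying Assumption U, and for rational pairs noise-tolerant prediction becomes PSPACE-complete.

Several questions remain. We have not computed $h_0$, and our construction does not cover strongly correlated recommendations or $M=1$. Our hardness result concerns evaluating a given exposure, and does not determine the complexity of finding the best one. We also do not know whether persistent motion occurs on small or typical networks.

## A APPENDIX

The following sections contain the full proofs. Networks are specified by their off-diagonal weights, with self-weights completing each row to one. Angles are lifted to $\mathbb R$ when we take small differences. The maps $G$ and $G^{-1}$ act separately on each agent and have bounded derivatives. Thus, near the plane, errors in $\operatorname{dist}$ and in $(\theta,v)$ agree up to absolute factors.

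## B PROOFS FOR SECTION 2

*Proof of Proposition 2.1.* Put $\Pi_i=o_io_i^\top$ and $R_i=\sum_ka_{ik}r_kr_k^\top$. Then

$$\Psi+\frac N2=\frac12\sum_{i,j}(W+I)_{ij}\langle\Pi_i,\Pi_j\rangle+\sum_i\langle\Pi_i,R_i\rangle .$$

The right side is convex in $(\Pi_i)$ because $W+I\succeq0$. Its gradient has blocks $T_i=\Pi_i+\sum_jw_{ij}\Pi_j+R_i\succeq0$. The merged update is $o_i'=\mathcal N(T_io_i)$, and $\|T_io_i\|\ge o_i^\top T_io_i\ge1$. Applying convexity twice, the gain in $\Psi$ is at least

$$\sum_i\big(o_i'^\top T_io_i'-o_i^\top T_io_i\big)\ge2\sum_i\langle T_io_i,o_i'-o_i\rangle=\sum_i\|T_io_i\|\,\|o_i'-o_i\|^2 .$$

Since $\Psi$ is bounded, the steps tend to zero. By continuity, accumulation points are fixed. □

*Proof of Lemma 2.1.* The coordinates describe $G(O)$, which evolves by $G\circ S$. Let $o_i$ denote its rows. For a unit $r\in\mathbb C$ we have $\langle o,r\rangle r=\frac12(o+r^2\bar o)$. Also $\frac12(r_1^2+r_2^2)=3\kappa$. Up to positive factors, $S$ therefore sends $o_i$ to $3o_i+Z_i\bar o_i$, and $G$ sends $o$ to $o+\kappa\bar o$. Their composition is

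$$o_i\big(3+Z_i\bar z_i+3\kappa\bar z_i+\kappa\bar Z_i\big).$$

The bracket has real part $H_i$ and imaginary part $\zeta_i\times(Z_i+3\kappa)$. Since $Z_i=\kappa+\sum_jw_{ij}\zeta_j$ and $\zeta_i\times\zeta_i=0$, this gives Equation (2).

Put $c_{ij}=\langle o_i,o_j\rangle$ at a planar state. To first order, $S$ sends $v_i$ to $v_i+\sum_jw_{ij}c_{ij}v_j$, divided by a number that is at least $1+\sum_jw_{ij}c_{ij}^2$. Since $1+|c|\le1.21(1+c^2)$, this linear map has norm at most $1.21$. The step $G$ then divides $v_i$ by at least $(3-h)/2\ge1.45$. Hence $\|B\|\le0.9$.

Reflection in the plane commutes with both steps, so $\theta^+$ has no term linear in $v$. Finally, each updated row is a fixed smooth function of $o_i$ and the convex combination $\sum_jw_{ij}o_jo_j^\top$. This makes the bounds uniform. □

## C FIXED POINTS OF THE RING

We prove Lemma 3.1 and construct the state used in Lemma 4.1.

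Call $x\in\mathbb R^5$ *odd* if $x_{-k}=-x_k$ and *even* if $x_{-k}=x_k$. The ring map commutes with $(\theta_k)\mapsto(-\theta_{-k})$. It therefore preserves odd states, and its Jacobian at such a state preserves both subspaces. At a fixed point the Jacobian is

$$J=I+\Lambda L,\qquad\Lambda=\operatorname{diag}(2/H_k),\qquad L=Df .$$

**Step 1: The case $\kappa=0$.** Let $\mathbf k=(-2,-1,0,1,2)$, $0<\beta<\pi/2$ and $c=\cos\beta$. The state $\beta\mathbf k$ is fixed exactly when $\sin\beta+w\sin4\beta=0$, that is,

$$4wc(1-2c^2)=1.\tag{3}$$

We use two solutions.

| | $c$ | $w$ | $\cos2\beta$ | $\cos4\beta$ | $\sum_k\cos k\beta$ |
|---|---|---|---|---|---|
| Anchor | $1/3$ | $27/28$ | $-7/9$ | $17/81$ | $1/9$ |
| Trigger | $1/\sqrt6$ | $3\sqrt6/8$ | $-2/3$ | $-1/9$ | $(\sqrt6-1)/3$ |

The matrix $L$ is symmetric, with

$$-2x^\top Lx=c\sum_{k=-2}^{1}(x_{k+1}-x_k)^2+w\cos4\beta\,(x_2-x_{-2})^2 .$$

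For the anchor, this form is nonnegative and its kernel is spanned by $\mathbf 1$. For the trigger, $w\cos4\beta=-c/4$. By Cauchy–Schwarz the form is again nonnegative, with kernel spanned by $\mathbf 1$ and $\mathbf k$.

In both cases $0\prec\Lambda\preceq I$, and absolute row sums give $\|L\|\le2c<1$. Hence $J$ is diagonalizable with eigenvalues in $(0,1]$, and its eigenspace for $1$ is $\ker L$.

**Step 2: Continuation in the odd plane.** For the anchor, $L$ is invertible on odd vectors. The implicit function theorem continues the fixed point to small $\kappa$, and both odd eigenvalues stay inside the unit disc.

For the trigger, regard $f_1,f_2$ as functions of $(\theta_1,\theta_2,w,\kappa)$ on odd states. At the tabulated point,

$$\partial_{\theta_1}f_1=-c,\qquad\partial_wf_1=0,\qquad\partial_wf_2=-\tfrac12\sin4\beta\ne0 .$$

So $f_1=f_2=0$ locally determines $(\theta_1,w)$ as a smooth function of $(\theta_2,\kappa)$. At $\kappa=0$, Equation (3) shows that $w$ has a nondegenerate minimum in $\theta_2$ at the tabulated point. This minimum persists for small $\kappa$. Let $w_\kappa$ be its value and $\theta^\kappa$ the corresponding state. Differentiating along the branch shows that one odd eigenvalue of $J$ is exactly $1$. The other stays inside the unit disc.

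For rational $\kappa$, both constructions give isolated real solutions of polynomial equations over $\mathbb Q$ in $w,\cos\theta_k,\sin\theta_k$. These numbers are therefore algebraic.

**Step 3: The even directions.** In both cases, only one even eigenvalue $\lambda$ tends to $1$ as $\kappa\to0$. It is real and simple on the even subspace, with an eigenvector $x\to\mathbf 1$. Antisymmetry of $\times$ gives $\sum_kf_k=-4\kappa\sum_k\sin\theta_k$ at every state. Differentiating along $x$,

$$(\lambda-1)\sum_k\frac{H_k}2x_k=\sum_k(Lx)_k=-4\kappa\sum_kx_k\cos\theta_k .$$

The last column of the table is positive, so $\lambda<1$ for small $\kappa>0$. Thus, in both cases, $J$ has spectral radius less than one on even vectors.

**Step 4: The coefficients $t_\pm$.** For the anchor, $\zeta_\pm\to(-7\pm4\sqrt2\,\mathrm i)/9$. These limits span a cone around the negative real axis with half-angle $\arccos(7/9)>\pi/6$. The numbers $b-4\kappa$ are nonzero, have size $O(\kappa)$, and lie within angle $\pi/6$ of that axis. Hence $t_\pm(b)$ are positive and $O(\kappa)$. This proves Lemma 3.1. □

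## D PROOF OF THE DENSITY LEMMA

The function $\sigma^\alpha$ is smooth, bounded and nonconstant, so it is not a polynomial. Put $g(P,Q)=\sigma^\alpha(P/Q)$ for $Q>0$.

Suppose that $\partial_Q^k\partial_P^lg\equiv0$ for some $k,l\ge0$. For each $P$, the function

$$Q\mapsto\partial_P^lg=Q^{-l}(\sigma^\alpha)^{(l)}(P/Q)$$

is then a polynomial. It has a finite limit as $Q\to\infty$, so it equals that limit. The limit is $0$ if $l\ge1$ and $\sigma^\alpha(0)$ if $l=0$. Either case makes $\sigma^\alpha$ a polynomial, a contradiction.

The functions in the lemma depend smoothly on their coefficients, as elements of $C^1(\mathbb T^n)$. Their closed span therefore contains all derivatives in those coefficients. Differentiate in the $P_j,Q_j$ with $j\ge1$, and set these to zero. This gives any chosen monomial in the $\zeta_j^1,\zeta_j^2$, multiplied by $\partial_Q^k\partial_P^lg(P_0,Q_0)$ for the corresponding degrees. Some $(P_0,Q_0)$ makes this factor nonzero. The closed span thus contains all trigonometric polynomials, which are dense. □

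## E PROOF OF THE UNIVERSALITY THEOREM

Let $\varepsilon$ be the reciprocal of a large integer, and set

$$\tau=\varepsilon^{15},\qquad K=\varepsilon^{-17},\qquad\nu_0=\varepsilon^{18}.$$

Constants may depend on $\kappa$, $X$ and $\eta$, but not on $\varepsilon$. We will introduce scaled variables that range over fixed bounded sets. In Sections E.1–E.3, each $O(\cdot)$ bounds both a function and its derivative in these variables, with the maximum norm across agents.

### E.1 Biases

There are three kinds of *working* agents: visible, hidden and relay. Each working agent $x$ will be assigned a *bias* $b_x$ with $|b_x|\le2\kappa$. Give it $K$ private anchor rings, and join it to agents $\pm2$ of each with weights $t_\pm(b_x)/K$.

Write the deviation of an anchor ring from its fixed point as $\varepsilon^{16}a$. Its outside edges have weight $O(\varepsilon^{17})$, so

$$a^+=Ja+O(\varepsilon).\tag{4}$$

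By Lemma 3.1, we can fix a norm on $\mathbb R^5$ in which $J$ is a strict contraction. The force on a working agent is

$$f_x=\zeta_x\times\Big(b_x+\sum_{y\text{ working},\,y\neq x}w_{xy}\zeta_y\Big)+O(\varepsilon^{16}).\tag{5}$$

Write $v=\varepsilon^{16}\tilde v$. By Lemma 2.1, $v$ affects the angles only by $O(\varepsilon^{32})$, which all our estimates absorb, and

$$\tilde v^+=B(\theta)\tilde v+O(\varepsilon).\tag{6}$$

For a visible or hidden agent, the bias and all weights to other working agents will be $O(\varepsilon^9)$. Hence

$$Z_x=(1-t_+(0)-t_-(0))\zeta_x-3\kappa+O(\varepsilon).$$

It follows that $2/H_x=m(\theta_x)+O(\varepsilon)$, where $m$ is a positive smooth function depending only on $\kappa$.

### E.2 Directed Links

Put $\tau_i=\varepsilon^{15}$ for visible $i$ and $\tau_i=\varepsilon^{14}$ for hidden $i$. A *link* from $j$ to $i$ has a type $\alpha\in\{1,2\}$ and a real gain $\gamma\ne0$. It consists of two new relay agents $p,q$, with

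$$w_{jp}=\varepsilon^9,\qquad w_{pq}=\kappa,\qquad w_{qi}=c_\gamma\varepsilon^{-5}\tau_i ,$$

where $c_\gamma>0$ is chosen below. The relays have reference positions $z^*=e^{\mathrm i\theta^*}$, with $\zeta^*=z^*-\kappa$, given by

$$\alpha=1:\quad z_p^*=\kappa\pm\mathrm i\sqrt{1-\kappa^2},\ \ z_q^*=1;\qquad\qquad\alpha=2:\quad z_p^*=1,\ \ z_q^*=\pm\mathrm i .$$

In all cases $\langle\zeta_p^*,z_q^*\rangle=0$. Their biases are

$$b_p=-\kappa\zeta_q^*+\varepsilon^2\frac{\zeta_p^*}{\langle\zeta_p^*,z_p^*\rangle},\qquad b_q=-\kappa\zeta_p^*+\varepsilon^2\frac{\zeta_q^*}{\langle\zeta_q^*,z_q^*\rangle}.$$

The denominators are at least $1-\kappa$, so these have modulus below $2\kappa$ for small $\varepsilon$. The link also adds $-w_{jp}\zeta_p^*$ to $b_j$ and $-w_{qi}\zeta_q^*$ to $b_i$.

Write $\theta_p=\theta_p^*+\varepsilon^7U$ and $\theta_q=\theta_q^*+\varepsilon^5V$. Then

$$\zeta_p-\zeta_p^*=\mathrm i\varepsilon^7Uz_p^*+O(\varepsilon^{14}),\qquad\zeta_q-\zeta_q^*=\mathrm i\varepsilon^5Vz_q^*+O(\varepsilon^{10}).$$

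Substitute these in Equation (5). The term $\kappa\varepsilon^5V\langle\zeta_p^*,z_q^*\rangle$ of $f_p$ vanishes, and we obtain

$$f_p=\varepsilon^9\big(-U+\zeta_p^*\times\zeta_j+O(\varepsilon)\big),\qquad f_q=\varepsilon^7\big(-V+\kappa\langle\zeta_q^*,z_p^*\rangle U+O(\varepsilon)\big).$$

For each relay, $2/H$ equals a positive constant $m_p$ or $m_q$ up to $O(\varepsilon)$. Therefore

$$\begin{aligned}U^+&=U+\varepsilon^2m_p\big(-U+\zeta_p^*\times\zeta_j+O(\varepsilon)\big),\\V^+&=V+\varepsilon^2m_q\big(-V+\kappa\langle\zeta_q^*,z_p^*\rangle U+O(\varepsilon)\big).\end{aligned}\tag{7}$$

Including the bias corrections, the link adds only $O(\varepsilon^{16})$ to the force on its source $j$. To the force on its target $i$ it adds

$$\tau_i\big(c_\gamma V\langle\zeta_i,z_q^*\rangle+O(\varepsilon)\big).\tag{8}$$

At the rest point of the leading terms of Equation (7),

$$V\langle\zeta_i,z_q^*\rangle=\begin{cases}\mp\kappa^2(1-\kappa)\sqrt{1-\kappa^2}\ \zeta_i^1\zeta_j^1,&\alpha=1,\\\mp\kappa^2(1-\kappa)\ \zeta_i^2\zeta_j^2,&\alpha=2.\end{cases}$$

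Since $\kappa>0$, we can choose the sign and $c_\gamma$ so that the leading term of Equation (8), at rest, equals $\tau_i\gamma\,\zeta_i^\alpha\zeta_j^\alpha$.

### E.3 The Network

The visible agents are $1,\dots,n$. For each $i$ and $\alpha$, use Lemma 3.2 to approximate

$$\frac{X_i(\vartheta)\,\zeta_i^\alpha}{m(\theta_i)\,|\zeta_i|^2}$$

by a finite sum $Y_i^\alpha$ of terms $\gamma\,\sigma^\alpha(P/Q)$, with all coefficients rational. Make the approximations close enough that the field

$$Y_i=m(\theta_i)\big(\zeta_i^1Y_i^1+\zeta_i^2Y_i^2\big)$$

is within $\eta/2$ of $X$ in $C^1$.

For each term, create a hidden agent $\ell$ and add $\varepsilon^{14}(Q_0+\mathrm iP_0)$ to its bias. From each visible $j$, give it a link of type 1 with gain $P_j$ and a link of type 2 with gain $-Q_j$, omitting zero gains. Add a link from $\ell$ to $i$ of type $\alpha$ with gain $\gamma$. There are no other contributions to the biases. Finally, join the visible agents in a path with weights $\varepsilon^{18}$, which the error terms absorb.

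This network is connected. For small $\varepsilon$, all self-weights are nonnegative, and those of working agents are at least $1/2$.

With its incoming links at rest, hidden agent $\ell$ has leading force

$$\varepsilon^{14}\big(\zeta_\ell^1P-\zeta_\ell^2Q\big)=\varepsilon^{14}\,\zeta_\ell\times(Q+\mathrm iP).$$

This vanishes at $\zeta_\ell=\sigma(P/Q)$. Its derivative in $\theta_\ell$ there is $-\varepsilon^{14}\langle z_\ell,Q+\mathrm iP\rangle$, which is negative because $\langle z_\ell,\zeta_\ell\rangle\ge1-\kappa$. With all hidden and relay agents at rest, the leading displacement of $\vartheta$ is $\tau Y(\vartheta)$.

Arrange the other working variables in five layers, with $\vartheta$ as layer zero:

1. the variables $U$ of links into hidden agents;
2. the variables $V$ of those links;
3. the hidden angles;
4. the variables $U$ of links into visible agents;
5. the variables $V$ of those links.

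By Equations (7) and (8), each such variable $y$ obeys

$$y^+=y+\rho_y\big(g_y+O(\varepsilon)\big),\qquad\rho_y\in\{\varepsilon^2,\varepsilon^{14}\}.\tag{9}$$

Here $g_y$ is smooth, independent of $\varepsilon$, and depends only on $y$ and the preceding layer. The rest points found above define smooth functions $\bar y(\vartheta)$ at which every $g_y$ vanishes. By compactness, $\partial_yg_y\le-2c$ there, for some $c>0$.

### E.4 The Invariant Region

For $y$ in layer $l$, put $e_y=\mu^l(y-\bar y(\vartheta))$, where $\mu>0$ is a small constant. Let $\mathcal C(\vartheta)$ be the matrix of derivatives of the $g_y$ with respect to layers 1–5 at rest, expressed in these coordinates. The rescaling preserves its diagonal and multiplies its other entries by $\mu$. We can thus arrange that

$$\mathcal C_{yy}+\sum_{y'\ne y}|\mathcal C_{yy'}|\le-c .$$

The visible angles move by $O(\tau)$, and $\tau\le\varepsilon\rho_y$. So $\bar y(\vartheta^+)-\bar y(\vartheta)$, together with its derivative, can be absorbed in the error of Equation (9).

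Include each anchor variable $a$, and $\tilde v$, as further blocks $e_y$ with $\rho_y=1$. Let $\|e\|$ be the largest block norm. On $\|e\|\le\varepsilon^{1/2}$, Taylor expansion of Equation (9), together with Equations (4) and (6), gives

$$|e_y^+|\le(1-c\rho_y)\|e\|+C\rho_y\varepsilon,\qquad\|\vartheta^+-\vartheta-\tau Y(\vartheta)\|_\infty\le C\tau\varepsilon^{1/2},\tag{10}$$

after decreasing $c$ if needed. Noise of size $\nu_0$ changes $e_y$ by $O(\rho_y\varepsilon)$ and $\vartheta$ by $O(\tau\varepsilon^3)$. Hence Equation (10) also holds along $\nu_0$-trajectories.

Let $\Omega=\{\|e\|<\varepsilon^{1/2}\}$, with $\vartheta$ unrestricted. For small $\varepsilon$, the first inequality makes $\Omega$ invariant and the second proves part (a).

For part (b), let $(\xi,\dot e)$ be a tangent vector at a point of $\Omega$. Differentiating the same update equations gives

$$|\dot e_y^+|\le(1-c\rho_y)\|\dot e\|+C\rho_y\varepsilon^{1/2}\big(\|\xi\|_\infty+\|\dot e\|\big),$$

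$$\|\xi^+-\xi-\tau DY(\vartheta)\xi\|_\infty\le C\tau\big(\varepsilon^{1/2}\|\xi\|_\infty+\|\dot e\|\big).$$

For the first bound, note that $g_y$ vanishes on $e=0$ for every $\vartheta$. Its $\vartheta$-derivative at fixed $e$ is therefore $O(\|e\|)$. The same is true of $B(\theta)\tilde v$.

Suppose $\|\dot e\|\le\varepsilon^{1/4}\|\xi\|_\infty$. For small $\varepsilon$,

$$|\dot e_y^+|\le(1-c\rho_y/2)\,\varepsilon^{1/4}\|\xi\|_\infty,\qquad\|\xi^+\|_\infty\ge(1-C'\tau)\|\xi\|_\infty .$$

Since $\tau\le\varepsilon\rho_y$, the condition $\|\dot e\|\le\varepsilon^{1/4}\|\xi\|_\infty$ is preserved. Taking $\mathbf u=(\xi,0)$ proves part (b). □

### E.5 Size of the Construction

Fix $\eta$ and rational recommendations. Suppose that $n$ varies, but each $X_i$ is taken from a fixed finite list of functions of boundedly many coordinates. We choose the approximations once for this list. There are then $O(n)$ working agents, each with boundedly many incoming links, and all gains lie in a fixed finite set.

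The only unbounded degree among working agents is the number $O(n)$ of links leaving a visible agent. These add $O(n\varepsilon^9)$ to its bias and total edge weight, and $O(n\varepsilon^{16})=O(n\varepsilon\tau)$ to its force. If $n\varepsilon\le\varepsilon^{1/2}$, the estimates of Section E.4 hold with constants independent of $n$.

We may thus take $1/\varepsilon=C_0n^2$ for a fixed integer $C_0$. Then $N$ and $1/\nu_0$ are polynomial in $n$. The weights are explicit expressions in $\varepsilon$ and finitely many fixed algebraic numbers, so they can be computed to inverse-polynomial accuracy in polynomial time. The same holds for the state with $e=0$ and prescribed visible angles in $\frac\pi2\mathbb Z$.

## F PROOFS OF THE COROLLARIES

*Proof of Corollary 3.1.* Apply Theorem 3.1 with $n=1$, $X\equiv1$ and $\eta=1/2$. Along a $\nu_0$-trajectory in $\Omega$, the visible angle advances by between $\tau/2$ and $3\tau/2$ at each step. The corresponding opinion therefore moves by at least a fixed distance.

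Take $k$ copies of this network. Join their visible agents in a path whose weights are a sufficiently small multiple of $\nu_0$. Each copy then follows a $\nu_0$-trajectory of its own dynamics, whatever the others do. The copies start in $\Omega$ independently, each with some probability $p>0$. At least one does so with probability $1-(1-p)^k$, and $N$ is proportional to $k$. By continuity, every accumulation point $\bar O$ then has $\operatorname{dist}(F(\bar O),\bar O)\ge c$. □

*Proof of Corollary 3.2.* Let $\Sigma$ be the mapping torus of the toral automorphism $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, with its suspension flow. Embed $\Sigma$ in a ball of $\mathbb T^7$ by Whitney's theorem, and identify a tubular neighborhood with a disc bundle in its normal bundle. Lift the suspension field by a metric connection, subtract the radial field, and extend smoothly to $\mathbb T^7$. Call the resulting field $X$ and its flow $\varphi^t$.

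This flow contracts the normal fibers by $e^{-t}$. Along $\Sigma$, the tangent bundle splits into an exponentially expanded line and an invariant complement on which $D\varphi^t$ is bounded for $t\ge0$. Take closed cones around the expanded line, and extend them continuously near $\Sigma$. For large $t_0$, the map $D\varphi^{t_0}$ sends each cone along $\Sigma$ strictly inside the cone at the image point, and stretches its vectors by more than $3$. By continuity this also holds on a thin closed tube, which $\varphi^{t_0}$ maps into its interior.

Apply Theorem 3.1 to $X$. By the discrete Grönwall inequality, $\lceil t_0/\tau\rceil$ steps send $(\vartheta,\xi)$ to $(\varphi^{t_0}(\vartheta),D\varphi^{t_0}(\vartheta)\xi)$, up to errors $O(\eta)$ and $O(\eta)\|\xi\|$. For small $\eta$, each such block of steps preserves the tube and the cones, and at least doubles $\|\xi\|$. The claim follows for all $O\in\Omega$ with $\vartheta$ in the interior of the tube. □

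## G PROOF OF THE TRIGGER LEMMA

We use $w_\kappa$ and $\theta^\kappa$ from Appendix C. We first choose a small absolute constant $s_0$, then take $\kappa$ small, and finally take $\delta$ small in terms of $\kappa$. Constants are independent of $\kappa$ unless marked otherwise.

**Step 1: Energy at $\kappa=0$.** Let $w=3\sqrt6/8$ and $\cos\beta=1/\sqrt6$. The contribution of the isolated ring is

$$E(\theta)=5-\sum_{i<j}w_{ij}\big(1-\cos(\theta_i-\theta_j)\big),$$

and $f=\nabla E$. Direct expansion gives

$$E((\beta-s)\mathbf k)=E^*+5\sin\beta\;s^3+O(s^4),\qquad E^*=3+\frac{\sqrt6}8<3.31.\tag{11}$$

We claim that every critical point with $E>E^*$ has all angles equal. Up to a constant, $2E$ equals $\widetilde E=2\sum_{i<j}w_{ij}\cos(\theta_i-\theta_j)$, whose value at $\beta\mathbf k$ is $5\sqrt6/8>1.53$. At a critical point, the four differences $\theta_{k+1}-\theta_k$ have the same sine. Each is thus $\beta'$ or $\pi-\beta'$ modulo $2\pi$, for some $|\beta'|\le\pi/2$.

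- If at least two are of the second kind, then $\widetilde E\le w<1$.
- If exactly one is, then $\widetilde E=2\cos\beta'-w\cos2\beta'\le w+1/(2w)<1.47$.
- If none is, then either $\beta'=0$, or Equation (3) forces $\cos\beta'=1/\sqrt6$ and $E=E^*$.

This proves the claim.

**Step 2: Local equations.** Write $\theta=\theta^\kappa+s\mathbf x+y\mathbf x'+u$. Here $u$ is even, $\mathbf x$ is the odd eigenvector with eigenvalue $1$, and $\mathbf x'$ is the other odd eigenvector. Choose these continuously in $\kappa$, with $\mathbf x=-\mathbf k$ at $\kappa=0$. The isolated ring map commutes with $u\mapsto-u$. Therefore, for some absolute $\rho<1$,

$$\begin{aligned}s^+&=s+as^2+\delta g(\psi_t)+O\big(|s|^3+|sy|+y^2+|u|^2+\delta(|s|+|y|)+\delta^2\big),\\|y^+|&\le\rho|y|+O(s^2+y^2+|u|^2+\delta),\\u^+&=J_{\rm e}(s,y)u+O(|u|^2+\delta),\end{aligned}\tag{12}$$

where $J_{\rm e}$ is the even block of the Jacobian.

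At $\kappa=0$ we have $s=-\mathbf k^\top\Lambda^{-1}(\theta-\beta\mathbf k)/\mu$, where $\mu=\mathbf k^\top\Lambda^{-1}\mathbf k>0$. Equation (11) and $f=\nabla E$ then give $a=15\sin\beta/\mu$. The outside edge adds $\delta\sin(\psi-2\beta)$ to $f_2$, so $g(\psi)=-2\sin(\psi-2\beta)/\mu$.

Since $2\beta=\arccos(-2/3)\in(2.3,2.31)$, there is an absolute $c>0$ such that, for all small $\kappa$,

$$a\ge c,\qquad g(\psi)\le-c\ \text{ if }|\psi-\pi|\le\tfrac14,\qquad g(\psi)\ge c\ \text{ if }|\psi-\tfrac\pi2|\le\tfrac14 .$$

**Step 3: Reduction to one variable.** Consider the trajectory while $|s|\le s_0$ and $|u|\le\delta^{3/4}$. For a large constant $C_1$, the bound $|y|\le C_1(s^2+\delta)$ holds initially and is preserved. Indeed, it implies $s^+-s=O(s^2+\delta)$, so $s^2+\delta$ changes by a factor $1+O(s_0)$. The second line of Equation (12) then gives the bound at the next step, provided $s_0$ and $\delta$ are small in terms of $C_1$. Consequently,

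$$s^+-s=\big(a+O(s_0)\big)s^2+\big(g(\psi_t)+O(s_0)\big)\delta.\tag{13}$$

This increment is positive when $|s|\ge C\sqrt\delta$, and is $O(\delta)$ when $|s|=O(\sqrt\delta)$. So $s\ge-O(\sqrt\delta)$ throughout.

We next show that the restriction on $u$ is not violated. By Appendix C, $J_{\rm e}(0,0)$ has spectral radius less than one. For some $s_1=s_1(\kappa)>0$, the matrices $J_{\rm e}(s,y)$ encountered while $|s|\le s_1$ are therefore uniform contractions in one norm. Hence $|u|=O_\kappa(\delta)$ until $s$ first exceeds $s_1$. After that, $s$ increases by at least $cs_1^2/2$ per step. Only $O_\kappa(1)$ steps remain before it exceeds $s_0$, and so $|u|=O_\kappa(\delta)<\delta^{3/4}$ up to and including that time.

**Step 4: Part (a).** The increment in Equation (13) is negative for $0\le s\le c'\sqrt\delta$, with $c'>0$ absolute. A step of size $O(\delta)$ cannot cross this interval. Hence $|s|=O(\sqrt\delta)$ forever, and the contribution is $E^*+O(\kappa+\sqrt\delta)\le3.32$.

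**Step 5: Part (b).** Unless $s$ has already exceeded $s_0$, its increment is eventually at least $c\delta/2$. So $s$ exceeds $s_0$ at some time. At the first such time, $s\le2s_0$ and $y=O(s_0^2)$. The Hessian of $E$ at $\beta\mathbf k$ annihilates $\mathbf k$. Equation (11) therefore gives

$$E=E^*+5\sin\beta\;s^3+O(s_0^4+\kappa+\delta^{3/4})\ge E^*+s_0^3 .$$

Let $\mathcal D$ be the circle of states with all angles equal. It is invariant under the isolated ring map for every $\kappa$. At $\kappa=0$, the Jacobian on $\mathcal D$ is $(I+W)/2$, which strictly contracts $\mathbf 1^\perp$. Thus there is $E_1\in(4,5)$ such that, for all small $\kappa$, the isolated map contracts the distance to $\mathcal D$ by a fixed factor on $\{E\ge E_1\}$.

By Step 1, the compact set $\{E^*+s_0^3\le E\le(E_1+5)/2\}$ contains no critical point. By Proposition 2.1, the unperturbed map with $\kappa=0$ increases $E$ there by a fixed positive amount, and never decreases $E$ elsewhere. For small $\kappa$ and $\delta$, our trajectory therefore enters $\{E\ge E_1\}$ and stays there. Its distance to $\mathcal D$ is eventually $O(\delta)$. Since $G^{-1}$ preserves collinearity of opinions, its contribution is eventually $5-O(\delta)$. □

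## H PROOF OF THE PREDICTION THEOREM

### H.1 Upper Bounds

For $F_{\rm m}$ or $S$, compute a $\nu'$-trajectory through rational states, with $\nu'=\nu^2/(100N)$. The function $\Psi$ lies in $[0,3N/2]$ and is $4N$-Lipschitz for $\operatorname{dist}$. By Proposition 2.1, whenever the exact update moves the state by more than $\nu/2$, the computed step increases $\Psi$ by at least $\nu^2/5$.

Within $O(N/\nu^2)$ steps, we thus find a state that the exact update verifiably moves by at most $\nu$. Staying at this state forever continues a valid $\nu$-trajectory. By the promise, its value of $\phi/N$ decides the instance.

For $F$, round each step deterministically, with error at most $\nu$, to a state in a fixed finite set with polynomial-length descriptions. After as many steps as this set has elements, the rounded trajectory is on a cycle. The value of $\phi/N$ there decides the instance. The current state and the step counter need only polynomial space.

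### H.2 Simulating a Machine

Fix a deterministic polynomial-space Turing machine deciding a PSPACE-complete language. Given an input, encode configurations with boundedly many bits per tape cell. Each bit of the next configuration is then one of finitely many functions of boundedly many current bits. We may assume that halting configurations are left unchanged, and that a *flag* bit is $0$ until acceptance and $1$ afterwards.

Encode $0$ by the angle $\pi$ and $1$ by $\pi/2$. Let $\Gamma_i$ be a smooth periodic function of the relevant angles that returns the code of the next value of bit $i$ whenever they are within $1/4$ of codes. Let $\Gamma_0$ do the same for copying a bit. Let $\chi:\mathbb T\to[0,10]$ be smooth, zero on $[\pi,2\pi]$, and equal to $10$ on $[1,2]$. With a clock $\omega$ and two registers $x,y$, define $X$ by

$$\dot\omega=1,\qquad\dot y_i=\chi(\omega)\sin\big(\Gamma_i(x)-y_i\big),\qquad\dot x_i=\chi(\omega-\pi)\sin\big(\Gamma_0(y_i)-x_i\big).$$

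Apply Theorem 3.1 with $\eta=1/100$. By Section E.5, the network size $N_0$ and $1/\nu_0$ are polynomial. Start with $e=0$, $\omega=0$, and both registers encoding the initial configuration.

Consider any $\nu_0$-trajectory starting in $\Omega$ with visible angles close to these. In each half-period of the clock, one register is read and the other is written. We show by induction that, at the start of each half-period, these registers are within $0.1$ and $0.15$ of their codes, respectively.

A half-period has at most $4/\tau$ steps, so the errors in Theorem 3.1(a) total at most $0.04$. The register being read therefore stays within $0.14$ of its codes, and the targets of the other register are constant. The distance $\Delta$ from a written coordinate to its target starts at most $\pi/2+0.15$ and stays below $2$. Since $\sin\Delta\ge0.4\Delta$ on $[0,2]$,

$$\Delta^+\le(1-0.4\tau\chi)\Delta+\tau/100 .$$

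At least $0.9/\tau$ steps have $\chi=10$. The final distance is thus at most $2e^{-3.6}+0.04<0.1$, which completes the induction. A coordinate whose bit does not change stays within $0.19$ of its code throughout.

Each clock period therefore performs one machine step. Let $\psi_t$ be the flag angle in register $x$. If the machine rejects, $|\psi_t-\pi|\le1/4$ for all $t$. If it accepts, $|\psi_t-\pi/2|\le1/4$ for all large $t$.

### H.3 Amplifying the Answer

Attach $100N_0$ trigger rings to the flag agent as in Lemma 4.1, each starting at $\theta^\kappa$. Choose an inverse-polynomial $\delta$, small enough for that lemma, with $N_0\delta\le c\nu_0$. Choose an inverse-polynomial $\nu\le c\min(\nu_0,\delta^2)$ with $1/\nu$ an integer. Here $c$ is a sufficiently small constant.

Round the off-diagonal weights down symmetrically to rationals, keeping positive weights positive and changing each row by at most $\nu$ in total. Round the initial opinions to rational unit vectors within $\nu$. This takes polynomial time by Section E.5 and the algebraicity shown in Appendix C.

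Consider any $\nu$-trajectory of this instance. The triggers, rounding and noise perturb the first $N_0$ agents by $O(N_0\delta+\nu)\le\nu_0$ per step. Those agents start in $\Omega$, so Section H.2 applies. By Lemma 2.1, all components $v_i$ stay $O(\nu)$. Each trigger therefore follows Equation (2) with errors $O(\nu)\le\delta^2$, so Lemma 4.1 applies.

There are $N=501N_0$ agents, each contributing between $0$ and $1$ to $\phi$. If the machine rejects, then at all times

$$\frac\phi N\le\frac{1+100\cdot3.32}{501}+O(\nu)<\frac23 .$$

If it accepts, then

$$\liminf_{t\to\infty}\frac{\phi(O^{(t)})}N\ge\frac{500}{501}-O(\delta)>0.99 .$$

The instance satisfies the promise and has the same answer as the machine. Hence PREDICT is PSPACE-hard for $F$. □
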